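# AVERAGE CASE LIMITS OF ATOM-BY-ATOM SPARSE RECOVERY: HOW MANY CORRELATIONS DOES EACH ATOM NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thresholding judges each atom by one correlation. For noiseless signals with uniformly random support and Gaussian coefficients, the guarantee based on average coherence stops near sparsity $d^{1/3}$ in dimension $d$. We determine what is possible when each atom is accepted or rejected separately, by an arbitrary rule applied to $q$ correlations fixed in advance. Optimized over all such rules and all dictionaries of a given size $m\ge 2d$, the failure probability at sparsity $4q\le s\le d$ has order $\min\{1,s^{q+1}/d^q\}$ for every fixed $q$. When $s$ is a fixed fraction of $d$, vanishing failure probability requires a logarithmic number of correlations per atom, and we find the exact constant. These gains depend on the dictionary: a sufficiently redundant random one stays at the cube root even with $q$ as large as a small multiple of $s$.

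***Index Terms*—** Sparse representation, redundant dictionary, Thresholding, average case analysis, leverage scores

## 1. INTRODUCTION

A basic task in sparse approximation is to find the support of $x$ from

$$y=\Phi x,\qquad \|x\|_0=s, \tag{1}$$

where the dictionary $\Phi$ has $m$ unit-norm atoms $\varphi_j\in\mathbb R^d$. Thresholding is the cheapest method for this task. It computes one correlation per atom and never revisits the signal.

Golbabaee and Vandergheynst [1] analyzed Thresholding when the support is uniform and the coefficients are Gaussian. For dictionaries whose average coherence $\rho^2(s)$ is of order $s/d$, they obtained the sufficient condition

$$s^3\lesssim d/\ln m. \tag{2}$$

The exponent comes from the Gaussian amplitudes. The smallest coefficient is about $1/s$, and it must stand out from interference of size $\sqrt{s/d}$.

Is this cube root the price of judging atoms one at a time, and how many correlations would an atom need in order to do better? To answer this, we give each atom $q$ fixed probe vectors and an arbitrary decision rule. Let $P^\star$ be the infimum of the failure probability over the dictionary, the probes and the rules. We prove three results in the noiseless model of [1].

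* For fixed $q$, $m\ge2d$ and $4q\le s\le d$, we have $P^\star\asymp\min\{1,s^{q+1}/d^q\}$. The critical sparsity is therefore $d^{q/(q+1)}$, with no logarithm and no dependence on $m$.
* If $s/d\to\delta\in(0,1)$ and $m/d\to\infty$, the number of correlations needed for $P^\star\to0$ is asymptotic to $\ln d/(\delta-1-\ln\delta)$. We also find the constant for every finite limiting redundancy $m/d\ge2$.
* For a typical random dictionary with $m\ge Cd$ and $s\le d$, every rule with $q\le cs$ fails with probability at least $c\min\{1,\sqrt{s^3/d}\}$.

Section 2 fixes the model and Section 3 discusses earlier work. The theorems are stated and proved in Section 4 and interpreted in Section 5. Section 6 lists open questions.

## 2. SIGNAL MODEL AND RECOVERY ALGORITHMS

As in [1], the signal is $y=\sum_{i\in\Lambda}x_i\varphi_i$. The set $\Lambda$ is uniform among the $s$-subsets of $\{1,\dots,m\}$, and the $x_i$ are independent standard Gaussians.

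A *test of order $q\ge1$* consists of a matrix $\Psi_j\in\mathbb R^{d\times q}$ and a Borel set $A_j\subset\mathbb R^q$ for each atom $j$. It returns

$$\hat\Lambda=\{j:\ \Psi_j^*y\in A_j\}. \tag{3}$$

The matrices and sets may depend on $\Phi$ and $s$, but not on $y$. Comparing each $|\langle\varphi_j,y\rangle|$ with a fixed level is a test of order one. Rules that compare scores across atoms, such as keeping the $s$ largest, are not covered by (3).

We write $P_f=P(\hat\Lambda\ne\Lambda)$. Its infimum over dictionaries and tests is $P^\star=P^\star(d,m,s,q)$.

The quantity $P^\star$ is nondecreasing in $m$. Indeed, for $s\le n\le m$, we may draw a uniform set of $n$ atoms, draw $\Lambda$ inside it, and count only the errors on those $n$ atoms.

We abbreviate $X\cup\{j\}$ and $X\setminus\{j\}$ by $X+j$ and $X-j$. A Bernoulli($p$) subset contains each element independently with probability $p$.

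## 3. PRIOR ART

The closest work is [1], which gives an upper bound on the failure probability for one score. Schnass and Vandergheynst [2] allowed a separate sensing dictionary, that is, one free probe per atom. The guarantees in [2, 3, 4] depend on the smallest coefficient and reach nearly linear sparsity when the amplitudes are comparable. Recent high-probability guarantees for a single readout per atom appear in [5, 6].

Among lower bounds for arbitrary dictionaries, Garg, Kleinberg and Peng [7] treat the worst-case error of one linear readout per atom. Borobia et al. [8] bound its mean squared interference. Neither determines the probability of exact recovery for arbitrary functions of several readouts, and we know of no earlier result that does. Separate decisions have been studied for binary observations, in group testing [9] and in the bit-probe model [10].

Our construction combines two old ideas: isolating a few active atoms in each bucket [11, 12], and Prony's annihilating polynomial. We perturb the annihilator slightly, so that the same $q$ numbers reveal both the atom and its competitors.

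The main contribution is the matching converse. It borrows volume sampling [13], the estimation of leverage scores from a uniform sample [14], pivoted orthogonalization [15], and the change of measure used in sequential testing.

## 4. MAIN RESULTS

All our lower bounds pass through the following quantity. It measures the interference that no combination of an atom's probes can remove.

**Definition 1** *For a test of order $q$, an atom $j$ and a set $\Gamma\not\ni j$, put*

$$\beta_j(\Gamma)=\min\Big\{\sum_{i\in\Gamma}\langle\psi,\varphi_i\rangle^2:\ \psi\in\operatorname{range}\Psi_j,\ \langle\psi,\varphi_j\rangle=1\Big\}.$$

*The* masking *of $j$ by $\Gamma$ is $h_j(\Gamma)=\beta_j(\Gamma)/(1+\beta_j(\Gamma))$. If no $\psi$ qualifies, then $\beta_j=\infty$ and $h_j=1$.*

For $\Psi_j=\varphi_j$, the number $\beta_j(\Gamma)$ is the coherence $\mu_2^2(j,\Gamma)$ of [1]. Both $\beta_j$ and $h_j$ are nondecreasing in $\Gamma$.

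When $j$ is fixed, we write $w_i=\Psi_j^*\varphi_i$ and $\Sigma_X=\sum_{i\in X}w_iw_i^*$. Given $\Lambda$, the vector $\Psi_j^*y$ has law $N(0,\Sigma_\Lambda)$. The *leverage* of $i\in X$ is $\ell_i(X)=w_i^*\Sigma_X^\dagger w_i$, which is the least $\ell\ge0$ with $w_iw_i^*\preceq\ell\,\Sigma_X$. Taking a trace, applying the matrix determinant lemma, and using this last description gives, respectively,

$$\sum_{i\in X}\ell_i(X)\le q,\qquad 1-\ell_i(X)=\frac{\det\Sigma_{X-i}}{\det\Sigma_X},\qquad h_j(\Gamma)=1-\ell_j(\Gamma+j). \tag{4}$$

The determinants are taken on the range of $\Sigma_X$, and equal one if that range is trivial.

Replacing every $\Psi_j$ by the $d\times d$ identity can only decrease the masking. All atoms then share the same leverages, whose sum is at most $d$. Hence every set $X$ satisfies

$$\sum_{j\in X}h_j(X-j)\ge|X|-d. \tag{5}$$

### 4.1. Masking causes failure

**Theorem 2** *Let $2q\le k\le s\le m/2$, and let $\Gamma$ be a uniform set of $s-k$ atoms. For every dictionary and every test of order $q$,*

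$$P_f\ge\frac1{50}\,\mathbb E\min\{1,V\},\qquad V=\frac km\sum_{j\notin\Gamma}\sqrt{h_j(\Gamma)}. \tag{6}$$

*Proof.* Write $\Lambda=\Gamma\cup J$, where $J$ is a uniform set of $k$ further atoms. Condition on $\Gamma$ and let $F$ be the conditional failure probability. We show that $F\ge\min\{1,V\}/50$. We may assume $F\le1/20$ and $V>0$.

Fix $j\notin\Gamma$ with $h_j(\Gamma)>0$. Let $J'$ be a uniform set of $k-1$ atoms outside $\Gamma+j$. Draw $z$ from $N(0,\Sigma_{\Gamma\cup J'})$ and put $a=P(z\in A_j)$, averaged over $J'$.

First condition on $j\notin\Lambda$. Then $J$ has the law of $J'+i$, with $i$ uniform in $J$. By (4), the following inequality holds between measures:

$$N(0,\Sigma_\Lambda)\ge\sqrt{1-\ell_i(\Lambda)}\;N(0,\Sigma_{\Lambda-i}).$$

It is trivial when $\ell_i=1$. Otherwise the two covariances have the same range, and it follows by comparing densities. Thus $j$ is accepted with conditional probability at least

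$$a-\mathbb E\ell_i(\Lambda)\ge a-q/k\ge a-1/2.$$

This acceptance is an error, and $j\notin\Lambda$ has probability at least $1/2$. Therefore $a\le 1/2+2F\le3/5$.

Next, for $0<\theta\le1$, condition on the event

$$E_j=\{j\in J,\ |x_j|\le\theta\sqrt{h_j(\Gamma)}\}.$$

Atom $j$ now observes $z+x_jw_j$. The vector $w_j$ lies in the range of $\Sigma_{\Gamma\cup J'}$, and

$$w_j^*\Sigma_{\Gamma\cup J'}^\dagger w_j=1/\beta_j(\Gamma\cup J')\le1/h_j(\Gamma).$$

The shift therefore changes the law of $z$ by at most $|x_j|/\sqrt{2\pi h_j(\Gamma)}$ in total variation. On $E_j$, this has mean at most $1/(2\sqrt{2\pi})<1/5$. So $j$ is missed with conditional probability at least $1-3/5-1/5=1/5$.

Let $S=\sum_jP(E_j)$. For $i\ne j$ we have $P(E_i\cap E_j)\le P(E_i)P(E_j)$, so Bonferroni's inequality gives

$$F\ge S/5-S^2/2.$$

Since $P(|x_j|\le t)\ge2t/3$ for $t\le1$, the choice $\theta=1$ gives $S\ge2V/3$. By continuity, some $\theta$ gives $S=\min\{1,V\}/5$. Then $F\ge S/10$, as required. ∎

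### 4.2. A dictionary and a test

**Theorem 3** *Let $q<d\le m$. Split the $m$ indices into $G=\lfloor d/(q+1)\rfloor$ groups whose sizes differ by at most one. Then*

$$P^\star\le P(\text{some group contains more than } q\text{ elements of }\Lambda)\le\binom s{q+1}G^{-q}. \tag{7}$$

*Proof.* Give each group its own block of $q+1$ coordinates. In that block, set $\varphi_i=c_i(1,t_i,\dots,t_i^q)$, where the $t_i$ are distinct reals and $c_i>0$ normalizes the atom.

Fix $\varepsilon>0$. The columns of $\Psi_j$ lie in the block of $j$ and are the coefficient vectors of the polynomials $(t-t_j+\varepsilon)t^l$, for $0\le l<q$. With $v_i=(1,t_i,\dots,t_i^{q-1})$, we obtain

$$\Psi_j^*y=\sum_i x_ic_i(t_i-t_j+\varepsilon)v_i,$$

where the sum runs over the active atoms in the group of $j$. Any $q$ or fewer of the $v_i$ are linearly independent.

Let $U_j$ be the union of the subspaces spanned by at most $q-1$ vectors $v_i$, with $i\ne j$ in this group. Accept $j$ when

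$$0<\operatorname{dist}(\Psi_j^*y,U_j)\le\sqrt\varepsilon. \tag{8}$$

Fix $\Lambda$, and let $n_j$ count the active atoms other than $j$ in its group.

* If $j\notin\Lambda$ and $n_j<q$, the distance is zero and $j$ is rejected.
* If $j\notin\Lambda$ and $n_j\ge q$, then $\Psi_j^*y$ converges to a nondegenerate Gaussian vector as $\varepsilon\to0$. The limit almost surely avoids the closed null set $U_j$, so $j$ is rejected with probability tending to one.
* If $j\in\Lambda$ and $n_j<q$, the distance is at most $\varepsilon|x_j|c_j\|v_j\|$. It is almost surely positive, because $v_j$ lies in none of the finitely many subspaces forming $U_j$. So $j$ is accepted with probability tending to one.

Letting $\varepsilon\to0$ proves the first inequality. For the second, $q+1$ uniformly chosen distinct atoms share a group with probability at most $\big((\lceil m/G\rceil-1)/(m-1)\big)^q\le G^{-q}$. ∎

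### 4.3. A fixed number of correlations

**Theorem 4** *If $m\ge2d$ and $4q\le s\le d$, then*

$$\frac1{450q}\min\Big\{1,\ \frac s{60q}\Big(\frac s{8d}\Big)^q\Big\}\ \le\ P^\star\ \le\ s\Big(\frac{6s}d\Big)^q. \tag{9}$$

*Proof.* The upper bound follows from (7), using $G\ge d/(2q+2)$ and $(q+1)^q\le e^qq!$.

For the lower bound we may take $m=2d$. Fix a dictionary and a test. We will find many atoms that are masked by sets of $q$ others, while keeping the overlaps between these sets small.

Give every atom an initial load of zero, and perform $M=\lceil d/(2q+2)\rceil$ rounds. Each round will add $q+1$ to the total load. At the start of a round, the set $B$ of atoms with load below one thus has $|B|\ge3d/2$. By (5), some $j\in B$ has $h_j(B-j)\ge1/3$.

For this $j$, let $r\le q$ be the rank of $\Sigma_B$, and take all determinants on its range. By the Cauchy–Binet formula,

$$\pi_j(T)=\det\Sigma_T/\det\Sigma_{B-j}$$

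is a probability distribution on the $r$-subsets of $B-j$. For every $\Gamma\not\ni j$, monotonicity and (4) give

$$h_j(\Gamma)\ge\frac{\det\Sigma_{\Gamma\cap B}}{\det\Sigma_B}=h_j(B-j)\,\pi_j\{T\subset\Gamma\}\ge\tfrac13\,\pi_j\{T\subset\Gamma\}. \tag{10}$$

The first inequality is trivial if the numerator vanishes. Otherwise it uses $\det\Sigma_{(\Gamma\cap B)+j}\le\det\Sigma_B$.

Enlarge each $T$ arbitrarily to a $q$-subset of $B-j$, which preserves (10). End the round by adding one to the load of $j$ and $\pi_j\{T\ni i\}$ to the load of each other atom $i$. The $M$ chosen atoms are distinct, and all final loads are below two.

Apply Theorem 2 with $k=\lfloor s/2\rfloor$. Put $\alpha=k/(3m)$, so that $s/(15d)\le\alpha\le1/12$. Since $\sqrt{h_j}\ge h_j$,

$$V\ge Y:=\alpha\sum_{j\text{ chosen}}\mathbf 1\{j\notin\Gamma\}\,\pi_j\{T\subset\Gamma\}.$$

A fixed $q$-set lies in $\Gamma$ with probability $u\ge((s-k-q)/m)^q\ge(s/8d)^q$. Given this, any other fixed atom avoids $\Gamma$ with probability at least $1/2$. Setting $\kappa=\alpha Mu$, we get

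$$\kappa/2\le\mathbb EY\le\kappa,\qquad \kappa\ge\frac s{60q}\Big(\frac s{8d}\Big)^q.$$

Two disjoint $q$-sets both lie in $\Gamma$ with probability at most $u^2$. Two intersecting ones do so with probability at most $u$. By the load bound, the sets meeting a given $T$ have total mass at most $2q$ under $\sum_j\pi_j$. Hence $\mathbb EY^2\le\kappa^2+2q\alpha\kappa$. The Cauchy–Schwarz inequality now yields

$$\mathbb E\min\{1,V\}\ge\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}\ge\frac{\kappa}{4(1+\kappa+q/6)}\ge\frac{\min\{1,\kappa\}}{9q}.$$

Together with (6), this proves (9). ∎

### 4.4. Sparsity proportional to the dimension

When $q$ grows, the constants raised to the power $q$ in (9) matter. To find the right one, we use an exploration that meets only slightly more than $q$ active atoms.

**Lemma 5** *Let $w_i\in\mathbb R^q$ for $i\in H$, where $|H|\le N$ and $N\ge1$, and let $L>1$. There is a deterministic procedure that asks distinct questions "is $i\in X$?" about an unknown $X\subset H$, and whose final set $T$ of positive answers satisfies*

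$$|T|\le Q:=q\Big(1+\frac{\ln N}{\ln L}\Big),\qquad \Sigma_X\preceq NL\,\Sigma_T.$$

*Proof.* Start with $T=\emptyset$. In a first phase, ask about the unasked vector farthest from the span of $\{w_i:i\in T\}$, as long as that distance is positive. This ends with a basis of the span of $\{w_i:i\in X\}$, of some size $r\le q$. We take determinants on this span.

Let $\rho_1,\dots,\rho_r$ be the distances at the positive answers. In the resulting Gram–Schmidt basis, the $l$-th coordinate of every $w_i$ with $i\in X$ is at most $\rho_l$ in absolute value. Hadamard's inequality gives

$$\det\Sigma_X\le\prod_{l=1}^rN\rho_l^2=N^r\det\Sigma_T.$$

In a second phase, keep asking about unasked vectors in this span with $w_i^*\Sigma_T^\dagger w_i>L$. Each positive answer multiplies $\det\Sigma_T$ by more than $L$, so there are at most $r\ln N/\ln L$ of them. At the end, $w_iw_i^*\preceq L\Sigma_T$ for every $i\in X$. Summing over $X$ completes the proof. ∎

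**Theorem 6** *Let $d\to\infty$ with $s/d\to\delta\in(0,1)$, $m/d\to R\in[2,\infty]$ and $q/\ln d\to\tau\in[0,\infty)$. Put*

$$I=\ln\frac1\delta-(R-1)\ln\frac{R-\delta}{R-1}, \tag{11}$$

*read as $I=\delta-1-\ln\delta$ when $R=\infty$. If $\tau I>1$, then $P^\star\to0$. If $\tau I<1$, then $\liminf P^\star\ge1/50$.*

*Proof.* Suppose $\tau I>1$. Each group in Theorem 3 has $n=(1+o(1))qm/d$ atoms. By Hoeffding's comparison with sampling with replacement [16], for any $z\ge1$ it contains more than $q$ active atoms with probability at most

$$z^{-q}\big(1+(z-1)s/m\big)^n.$$

Choose $z=(R-\delta)/(\delta(R-1))$, or $z=1/\delta$ if $R=\infty$. The bound becomes $e^{-q(I-o(1))}$. There are at most $d$ groups, so $P^\star\to0$.

Now suppose $\tau I<1$, and fix any sequence of dictionaries and tests. Since $P^\star$ is monotone in $m$ and (11) is continuous at $R=\infty$, we may assume that $R$ is finite. For $0<p<p_1<1$, define

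$$K=\ln\frac{p_1}p-\frac{1-p_1}{p_1}\ln\frac{1-p}{1-p_1}.$$

This is a binary relative entropy divided by $p_1$, so it is positive. It equals $I$ at $(p,p_1)=(\delta/R,1/R)$. We can therefore choose constants $p$, $p_1$ and $p_0>0$ such that

$$\tau K<1,\qquad p_0+p<\delta/R,\qquad 4\gamma:=1-\frac1{p_1(1-p_0)R}>0.$$

Put $N=\ln^2d$ and $L=e^{\sqrt{\ln d}}$. Then $NL=d^{o(1)}$, and $Q=(\tau+o(1))\ln d$ in Lemma 5. At density $p_1$ there are more than $d$ active atoms, so (5) forces masking. We will transfer this masking to density $p$.

*Step 1: localization.* Let $\Gamma_0$ be a Bernoulli($p_0$) set of atoms. For each fixed $j$, (4) gives

$$\mathbb E\sum_{i\notin\Gamma_0}\ell_i(\Gamma_0+i)=\frac{1-p_0}{p_0}\,\mathbb E\sum_{i\in\Gamma_0}\ell_i(\Gamma_0)\le\frac q{p_0}.$$

Call $j$ *regular* if the sum on the left is at most $N/2$. Each atom is irregular with probability $O(1/\ln d)$. Hence, with probability tending to one, there are $(1-p_0-o(1))m$ regular atoms outside $\Gamma_0$. Fix such a $\Gamma_0$.

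For regular $j$, let $H_j=\{i\notin\Gamma_0:\ell_i(\Gamma_0+i)>1/2\}$, so that $|H_j|\le N$. Every other $i\notin\Gamma_0$ satisfies $w_iw_i^*\preceq2\ell_i(\Gamma_0+i)\Sigma_{\Gamma_0}$. Consequently

$$\sum_{i\notin\Gamma_0\cup H_j}w_iw_i^*\preceq N\Sigma_{\Gamma_0}. \tag{12}$$

*Step 2: disjoint masking events.* Initially, let $B$ be the set of regular atoms outside $\Gamma_0$. We perform $\lfloor d/N^2\rfloor$ rounds, each deleting at most $N+1$ atoms. Thus $|B|=(1-p_0-o(1))m$ throughout.

In each round, let $X_1$ be a Bernoulli($p_1$) subset of $B$. Averaging (5) gives

$$p_1\sum_{j\in B}\mathbb Eh_j(X_1-j)\ge p_1|B|-d.$$

For large $d$, some $j\in B$ therefore has $\mathbb Eh_j(X_1-j)\ge2\gamma$. In particular, $\beta_j(X_1-j)\ge\gamma$ with probability at least $\gamma$.

Set $H=(H_j\cap B)-j$, and run Lemma 5 on $X_1\cap H$. By (12), $\Sigma_{X_1-j}\preceq NL\,\Sigma_{\Gamma_0\cup T}$. So the event

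$$\mathcal E_j=\{\beta_j(\Gamma_0\cup T)\ge\gamma/(NL)\}$$

has probability at least $\gamma$. It is determined by the answers of the procedure. End the round by deleting $H+j$ from $B$. Neither $j$ nor $H$ depends on the realization of $X_1$.

*Step 3: change of density.* Let $a$ and $a'$ count the positive and negative answers. At density $p_1$, the variable $(1-p_1)a-p_1a'$ is a martingale stopped at a bounded time. Its mean is zero and its variance is

$$p_1(1-p_1)\mathbb E(a+a')=(1-p_1)\mathbb Ea\le Q.$$

By Chebyshev's inequality, with probability at least $\gamma/2$, both $\mathcal E_j$ and $p_1a'\ge(1-p_1)a-\sqrt{2Q/\gamma}$ hold. On these answer sequences, the likelihood ratio of density $p$ to density $p_1$ is

$$\Big(\frac p{p_1}\Big)^a\Big(\frac{1-p}{1-p_1}\Big)^{a'}\ge e^{-Ka-O(\sqrt Q)}\ge e^{-KQ-O(\sqrt Q)}.$$

Thus $\mathcal E_j$ has probability at least $d^{-\tau K-o(1)}$ at density $p$, uniformly over the rounds.

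*Step 4: conclusion.* Let $X$ be a Bernoulli($p$) set independent of $\Gamma_0$, and run all the procedures on $X$. The events $\mathcal E_j\cap\{j\notin X\}$ involve disjoint sets of atoms, so they are independent given $\Gamma_0$. With probability tending to one, at least $d^{1-\tau K-o(1)}$ of them occur.

Take $k=\lceil d/\ln d\rceil$. Add or remove uniformly chosen atoms to turn $\Gamma_0\cup X$ into a set $\Gamma$ of size $s-k$. By symmetry, $\Gamma$ is uniform. Since $p_0+p<\delta/R$, with probability tending to one we only add atoms.

Each remaining atom is added with probability at most $1/2$, and these additions are negatively correlated. By Chebyshev's inequality, with probability tending to one, at least a third of the atoms just found stay outside $\Gamma$. Each of them has $h_j(\Gamma)\ge\gamma/(2NL)$. Therefore

$$V\ge d^{1-\tau K-o(1)}\to\infty$$

with probability tending to one, and Theorem 2 completes the proof. ∎

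### 4.5. Random dictionaries

**Theorem 7** *There are absolute constants $c,C>0$ with the following property. Let $m\ge Cd$, and draw the atoms independently and uniformly from the unit sphere. With probability at least $1-e^{-cm}$, for all $s\le d$, every test of order $q\le cs$ satisfies*

$$P_f\ge c\min\{1,\sqrt{s^3/d}\}.$$

*The test may be chosen after seeing the dictionary.*

*Proof.* For $n$ independent samples and a class of VC dimension $v$, the expected largest deviation of empirical frequencies from probabilities is $O(\sqrt{v/n})$ [17, Section 8.3].

The same bound holds without replacement. To see this, complete the distinct values of an independent sample to a uniform $n$-set. Given that set, each of its elements has expected multiplicity one, so Jensen's inequality applies.

Consider the sets

$$D_\psi=\{z:\langle\psi,z\rangle^2\ge\|\psi\|^2/(2d)\}.$$

They are unions of two half-spaces. Their VC dimension is therefore $O(v)$ when $\psi$ ranges over a $v$-dimensional subspace. By the Paley–Zygmund inequality, each contains a random atom with probability at least $1/12$. For large $C$, the VC bound and the bounded differences inequality show that, with probability at least $1-e^{-cm}$, every $D_\psi$ contains at least $m/24$ atoms.

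Fix such a dictionary and any test, and take $k=\lfloor s/2\rfloor$ in Theorem 2. For a given $j$, apply the VC bound to the sample $\Gamma$ and to $\psi\in\operatorname{range}\Psi_j$. If $c$ is small, then with probability at least $3/4$ all these sets contain at least $|\Gamma|/48$ atoms of $\Gamma$.

The constraint $\langle\psi,\varphi_j\rangle=1$ forces $\|\psi\|\ge1$. Thus, with probability at least $1/4$, we have both $j\notin\Gamma$ and $\beta_j(\Gamma)\ge s/(192d)$. The latter implies $h_j(\Gamma)\ge s/(193d)$.

It follows that, with probability at least $1/8$, at least $m/8$ atoms have both properties. Then $V\ge(k/8)\sqrt{s/(193d)}$, and (6) gives the result. ∎

## 5. SCALING LAWS AND ANALYSIS

In the range of Theorem 4 and for fixed $q$, we have $P^\star\to0$ exactly when

$$s=o\big(d^{q/(q+1)}\big). \tag{13}$$

One, two and three correlations give the exponents $1/2$, $2/3$ and $3/4$. Even one correlation therefore improves on (2). For $q=1$, rule (8) reads $0<|\langle\psi_j,y\rangle|\le\sqrt\varepsilon$, with a probe almost orthogonal to its own atom. A large response indicates a competitor, a zero response indicates an empty group, and a small nonzero response identifies the atom.

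At linear sparsity, Theorem 6 shows that the same block construction is optimal down to the leading constant. The table gives the critical value $1/I$ of $q/\ln d$, computed from (11).

| $s/d$ | $m=2d$ | $m/d\to\infty$ |
|---|---|---|
| 0.1 | 0.60 | 0.71 |
| 0.5 | 3.48 | 5.18 |
| 0.9 | 99.5 | 186.5 |

Random dictionaries behave very differently. By Theorem 7, as many as $cs$ correlations per atom leave the exponent in (2) unchanged. Yet for $s<d$, it is well known that $s+1$ generic measurements identify the support almost surely (see, e.g., [18]). For a random dictionary with $m\ge Cd$ and $d^{1/3}\le s<d$, vanishing failure probability thus takes $\Theta(s)$ correlations per atom. At $s=\lfloor d^{0.49}\rfloor$, a designed dictionary needs only one.

The upper bounds use the noiseless model essentially. Rule (8) tests for an exact zero and uses a thin window, and we make no claim about its stability. The lower bounds remain valid under any independent additive noise, because conditioning on the noise merely translates the sets $A_j$.

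## 6. CONCLUSION AND FUTURE PLANS

For noiseless Gaussian signals in dictionaries of redundancy at least two, we have determined what separate decisions from fixed correlations can achieve. A fixed number $q$ of correlations reaches sparsity $d^{q/(q+1)}$, while sparsity $\delta d$ takes $(1+o(1))\ln d/I$ of them. Within this class, the cube root is unavoidable for sufficiently redundant random dictionaries when $q\le cs$, but it is not a limit for all dictionaries.

Three questions remain open. We do not know whether choosing an atom's probes adaptively, or ranking scores across atoms, improves (13). We do not know whether $P^\star$ tends to one below the threshold of Theorem 6. Finally, it would be useful to determine the corresponding exponents for the DCT–Delta and DCT–Haar dictionaries considered in [1].

## 7. REFERENCES

[1] M. Golbabaee and P. Vandergheynst, "Average case analysis of sparse recovery with thresholding: New bounds based on average dictionary coherence," in *Proc. IEEE ICASSP*, 2008.

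[2] K. Schnass and P. Vandergheynst, "Average performance analysis for thresholding," *IEEE Signal Processing Letters*, vol. 14, 2007.

[3] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Necessary and sufficient conditions on sparsity pattern recovery," arXiv:0804.1839, 2008.

[4] W. U. Bajwa, R. Calderbank, and S. Jafarpour, "Why Gabor frames? Two fundamental measures of coherence and their role in model selection," arXiv:1006.0719, 2010.

[5] M. I. Ivanitskiy, J. Jasper, E. J. King, and D. G. Mixon, "Towards a mathematical theory of superposition," arXiv:2608.27540, 2026.

[6] E. Vompa, "High-probability guarantees for linear accessibility in feature superposition," arXiv:2609.09556, 2026.

[7] N. Garg, J. Kleinberg, and K. Peng, "How many features can a language model store under the linear representation hypothesis?," arXiv:2602.11246, 2026.

[8] H. Borobia, E. Seguí-Mas, and G. Tormo-Carbó, "Near-floor geometry is generic: Leverage dispersion in trained overcomplete codes," arXiv:2605.01192, 2026.

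[9] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," *IEEE J. Selected Topics in Signal Processing*, vol. 12, 2018.

[10] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh, "Are bitvectors optimal?," *SIAM J. Computing*, vol. 31, 2002.

[11] S. Sarvotham, D. Baron, and R. G. Baraniuk, "Sudocodes: Fast measurement and reconstruction of sparse signals," in *Proc. IEEE ISIT*, 2006.

[12] M. Bakshi, S. Jaggi, S. Cai, and M. Chen, "SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits," *IEEE Trans. Information Theory*, vol. 62, 2016.

[13] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, 2006.

[14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

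[15] P. Businger and G. H. Golub, "Linear least squares solutions by Householder transformations," *Numerische Mathematik*, vol. 7, 1965.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, vol. 58, 1963.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," arXiv:1110.6188, 2011.
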